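\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\topk}{\operatorname{top}_k}
\newcommand{\SNR}{\mathrm{SNR}}

\title{FedOGA: Exact Per-Domain Limits of Federated\\ Representation Learning under Domain Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In domain-mixed federated learning, clients train one shared encoder and one head per domain, in the hope that large domains will pay for the encoder that small domains use. We determine exactly how far this hope is justified, for a linear encoder from $d$ to $k$ dimensions and Gaussian covariates. The smallest possible encoder error of every domain is given by one $k\times k$ matrix equation. We propose a polynomial-time federated method, FedOGA, that attains this error on all domains at once, up to a factor $1+\eps$ in the error and in the sample sizes. No estimator does better on any domain, even if it is told the heads and may sacrifice the other domains. The bounds are non-asymptotic and need no diversity, incoherence or balance. They require only that, up to logarithmic factors, there are fewer than $d$ domains and the domains with fewer than $k$ samples hold little data in total. As the noise vanishes, a counting condition decides which domains can be learned perfectly. For heads in general position and domain sizes $L_m$, the threshold is $\sum_m\min\{L_m,d\}=dk$. We also obtain the exact frontier of trade-offs between domains for an encoder of any width.
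\end{abstract}

\section{Introduction}

Federated learning (FL) lets institutions such as hospitals train a common model without pooling their records. Much of the heterogeneity in their data comes from a few known domains, such as demographic groups or types of scanner, which appear at each site in different proportions. Zhong et al.~\cite{feddar} call this setting \emph{domain-mixed FL}. Their method, FedDAR, trains a shared encoder with one head per domain. For a linear encoder from $d$ to $k$ dimensions, they argue that this architecture copes with imbalance: large domains can supply the data for the encoder, and a small domain needs only about $k^2$ samples for its head.

Whether this is so must depend on the heads. If a small domain uses only features that large domains also use, it inherits them. If it uses a feature of its own, it has to learn that feature alone. Between these extremes, several small domains may together learn a feature that none could learn alone, once the large domains have explained the rest of their labels. Existing guarantees do not resolve these effects. They bound the largest principal angle or the average risk, up to constant or logarithmic factors. Neither quantity tells a given minority group how well it can be served.

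We answer that question exactly. Let domain $m\in[M]$ have head $w_m\in\R^k$, noise variance $\sigma_m^2$, and $L_m=\alpha_md$ samples across all clients. Let $E$ be the positive definite solution of
\begin{equation}\label{eq:law}
E=\Big(I_k+\sum_{m=1}^M\frac{\alpha_m\,w_mw_m^\top}{\sigma_m^2+w_m^\top Ew_m}\Big)^{-1}.
\end{equation}
We show that $w_m^\top Ew_m$ is the smallest excess risk that a learned encoder can offer domain $m$.

\textbf{Our Contributions.} We propose \emph{Federated Orthogonalized Gradient Aggregation} (FedOGA), which knows neither the heads nor the noise levels. Its error matrix is bounded by the solution of \eqref{eq:law} in the positive semidefinite order, up to factors $1+\eps$. The guarantee is multiplicative in every direction, so it stays sharp for a domain whose error is far smaller or larger than the average. We prove a matching converse for all estimators, including those that are told the heads.

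Two consequences follow. First, the domains that can be learned perfectly at vanishing noise are those whose heads lie in a \emph{core} subspace, defined by counting samples. In particular, for generic heads an efficient method learns the encoder from $(1+o(1))dk$ evenly spread samples, and the constant $1$ is optimal. Second, there is no trade-off between domains when the encoder has width $k$. For narrower encoders we describe the entire frontier.

\section{Related work}

\paragraph{Learning Shared Linear Representations.}
The model was studied in \cite{du,tripuraneni,collins,thekumparampil} under diversity conditions on the heads. For noiseless data, Vaswani~\cite{vaswani} reaches accuracy $\varepsilon$ from $O(\kappa^4\mu^2(d+M)k(\kappa^4k+\log(1/\varepsilon)))$ samples, where $\kappa$ is a condition number and $\mu$ an incoherence parameter. Ding et al.~\cite{ding} obtain near-optimal average risk by gradient descent when $\kappa$ is constant. Niu et al.~\cite{niu} allow unequal sample sizes and find the subspace rate, up to logarithms, for well-conditioned heads. Cai et al.~\cite{cai} remove the conditioning assumption for equal sample sizes, which in their linear model are at least of order $d$. Yang and Wu~\cite{yangwu} treat unequal tasks of bounded size with random heads. They find the risk up to constants through a scalar equation that saturates as \eqref{eq:law} does, and show that it can fail when a few tasks dominate. None of these results gives the optimal error of an individual domain or a sharp sample threshold.

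\paragraph{Exact Asymptotics.}
Equations like \eqref{eq:law} are known for linear estimators that are \emph{given} the covariance between tasks. The closest is the resource pooling equation of Hanly and Tse~\cite{hanlytse} for multi-antenna receivers; see also \cite{ashton}. Related multi-task calculations appear in \cite{ilbert,nguyen}. Without noise, \eqref{eq:law} is a regularized form of Tyler's equation~\cite{tyler}, and our counting condition is the one that governs radial isotropic position~\cite{barthe,hardtmoitra}. The core is a principal partition in the sense of \cite{fujishige}. What is new here is that \eqref{eq:law} is attained without knowing the heads, and is optimal in every direction, uniformly over heads, noise levels and imbalance. Our proofs use Gaussian conditioning~\cite{bolthausen,bayati}, orthogonalization of first-order iterates~\cite{montanariwu}, and Gordon's inequality~\cite{gordon} in the manner of \cite{thrampoulidis,akhtiamov}.

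\paragraph{Fairness across Domains.}
FedDAR gives every domain the same weight, while min-max methods~\cite{mohri,papadaki} favor the worst group. In our model one encoder of width $k$ is optimal for all these criteria at once. For smaller widths, the trade-off turns out to be that of fair PCA~\cite{samadi}, applied to suitably shrunken heads.

\section{Problem: Domain-mixed Learning under Imbalance}

\textbf{Notations.} We write $P_V$ and $P_V^\perp$ for the orthogonal projections onto a subspace $V$ and its complement, and identify an encoder with its column space. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order.

\textbf{Problem Formulation.} Each of $n$ clients holds a mixture of $M$ domains, and the domain of each sample is known. We condition on these domain labels, so that domain $m$ has $L_m=\alpha_md$ samples, divided arbitrarily among the clients. The samples are independent, and those of domain $m$ satisfy
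\begin{equation}\label{eq:model}
y=x^\top\theta_m+\sigma_m\xi,\qquad \theta_m=Bw_m,\qquad x\sim N(0,I_d),\quad \xi\sim N(0,1),
\end{equation}
with $x$ and $\xi$ independent. The encoder $B\in\R^{d\times k}$ has orthonormal columns. The heads are arbitrary and need not span $\R^k$. In particular, any $M\le d$ regression vectors fit the model with $k=M$.

We measure a learned subspace $V$ by its \emph{error matrix}
\[
\cE(V)=B^\top P_V^\perp B .
\]
For any present or future domain with head $w$, the excess risk of the best predictor in $V$ is $w^\top\cE(V)w$. The norm $\|\cE(\hat B)\|$ is the squared principal angle distance used in \cite{feddar,collins}. For $\gamma>0$ and $F\succeq0$, define
\[
\Psi_\gamma(F)=\Big(I_k+\gamma\sum_m\frac{\alpha_m\,w_mw_m^\top}{\sigma_m^2+w_m^\top Fw_m}\Big)^{-1},\qquad \Psi=\Psi_1 .
\]
Its unique fixed point $E_\gamma$ solves \eqref{eq:law} with every sample size multiplied by $\gamma$.

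\subsection{Comparison with the Guarantee for FedDAR}
Take $M=k$ and orthonormal heads, so that $\kappa=1$. Then \eqref{eq:law} decouples and gives $w_m^\top Ew_m\ge1-\alpha_m$. A domain with $o(d)$ samples learns essentially nothing, however large the others are. The claim that $\tilde O(k^2)$ samples suffice for a small domain therefore cannot hold for all heads. The proof in \cite{feddar} bounds a sum with weights $1/(ML_m)$ as if it were an average of $\sum_mL_m$ terms, which is accurate only when the $L_m$ are comparable. Theorem~\ref{thm:core} identifies the heads for which the claim is true.

\section{Proposed Method: FedOGA}

\subsection{Algorithm Overview}
Like FedDAR, Algorithm~\ref{alg} alternates between heads and encoder. It differs in two ways. The gradient of each domain is orthogonalized against that domain's earlier gradients, in the inner product of the residuals. This lets every round reuse almost all the data. Also, the encoder grows by $k$ directions per round and is compressed to width $k$ only at the end.

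We write $\topk(Z)$ for the span of the left singular vectors of the $k$ largest nonzero singular values of $Z$, or of all nonzero ones if there are fewer. The threshold $L_0=\tilde O(k)$ is defined in Appendix~\ref{app:setup}.

\begin{algorithm}[t]
\caption{\textsc{FedOGA}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} width $k$, rounds $T$, accuracy $\eps$, threshold $L_0$. Set $\eta=\eps/100$ and $V_0=\{0\}$.
\STATE Call domain $m$ \emph{active} if $L_m\ge L_0$. An active domain sets aside $T+1$ batches of $\ell_m=\lfloor\eta L_m/(2T+2)\rfloor$ samples and a last batch of $\lfloor\eta L_m/2\rfloor$ samples. Its other $N_m\ge(1-\eta)L_m$ samples form its main block $(X_m,y_m)$. An inactive domain puts all its samples in its last batch.
\FOR{$t=1,\dots,T$}
\FOR{each active domain $m$}
\STATE $\hat\theta_m^t\leftarrow$ least squares fit over $V_{t-1}$ on batch $t$; \quad $r_m^t\leftarrow y_m-X_m\hat\theta_m^t$.
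\STATE $q_m^t\leftarrow$ last vector in the Gram--Schmidt orthonormalization of $r_m^1,\dots,r_m^t$; \quad $z_m^t\leftarrow X_m^\top q_m^t$.
\ENDFOR
\STATE $Z_t\leftarrow[z_m^s]_{m\text{ active},\,s\le t}$; \quad $V_t\leftarrow V_{t-1}+\topk(P_{V_{t-1}}^\perp Z_t)$.
\ENDFOR
\STATE For each active $m$, fit $\tilde\theta_m$ over $V_T$ on batch $T+1$, with mean squared residual $\hat\rho_m^2$.
\STATE Let $\hat B\in\R^{d\times k}$ be orthonormal, with range containing $\topk([\sqrt{\ell_m}\,\tilde\theta_m/\hat\rho_m]_{m\text{ active}})$.
\STATE {\bfseries Output:} $\hat B$, and for each domain the least squares fit $\hat\theta_m$ over $\hat B$ on its last batch.
\end{algorithmic}
\end{algorithm}

\subsection{Local Updates at Clients}
\textbf{For the heads}, a client sends the Hessian and the linear term of its local squared loss on $V_{t-1}$, which has dimension at most $kT$. \textbf{For the encoder}, it sends its share of the gradient $X_m^\top r_m^t$ and of the inner products $\langle r_m^s,r_m^t\rangle$ for $s\le t$. All these quantities are sums over samples, so the output does not depend on how the domains are mixed across clients.

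\subsection{Aggregation at Server}
The server obtains each head by the second-order aggregation of \cite{feddar}, which is exact for least squares. It then factors the Gram matrix of the residuals as $R^\top R$, with $R$ upper triangular, and computes
\[
[z_m^1,\dots,z_m^t]=[X_m^\top r_m^1,\dots,X_m^\top r_m^t]\,R^{-1}.
\]
In effect, this weights each domain by its sample size divided by its current loss. Each round takes polynomial time.

\subsection{Theoretical Result of FedOGA}
The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}. Below, tildes hide powers of $1/\eps$ and logarithms of $M$, of the signal-to-noise ratio and of the inverse failure probability.

\begin{theorem}[Exact error of every domain (informal)]
Suppose that $d\ge\tilde\Omega(M+k)$, and that the domains with fewer than $\tilde O(k)$ samples hold at most $\eps d/2$ samples in total. For all heads and noise levels, after $\tilde O(1)$ rounds FedOGA satisfies, with high probability,
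\[
\cE(\hat B)\preceq(1-\eps)^{-1}E_{1-\eps}.
\]
Conversely, for a random, nearly orthonormal $B$, every estimator $\hat V$ of width $k$ satisfies, with high probability,
\[
\cE(\hat V)\succeq(1-\eps)E_{1+\eps},
\]
even if it is told the heads and noise levels.
\end{theorem}

\paragraph{Remark.} The condition on small domains is automatic when $d\ge\tilde\Omega(Mk)$, and the theorem then covers all sample sizes. Some restriction on $M$ is necessary, because the lower bound of \cite{niu} shows that unknown heads carry an extra cost when $M\gg d$.

\section{Consequences for Imbalanced Domains}\label{sec:cons}

\subsection{Which Domains Can Be Learned}
A subspace $U\subseteq\R^k$ of features costs $d$ samples per dimension. Its \emph{surplus} is what remains after the domains inside it have paid:
\[
f_\gamma(U)=\gamma\sum_{m:\,w_m\in U}L_m-d\dim U .
\]

\begin{theorem}[Phase transition]\label{thm:core}
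The function $f_\gamma$ has a largest maximizer $K_\gamma$, the \emph{core}. As all noise levels decrease to zero, $E_\gamma$ decreases to a matrix $E^0_\gamma$ with kernel $K_\gamma$. Moreover:
\begin{enumerate}
\item[(i)] Suppose $M\ge k$ and any $k$ heads are linearly independent. If $\sum_m\min\{\gamma L_m,d\}\ge dk$, then $K_\gamma=\R^k$. Otherwise $w_m\in K_\gamma$ exactly when $\gamma L_m\ge d$.
\item[(ii)] If $K_{1-2\eps}=\R^k$, there is a matrix $Q\succ0$, depending only on $\eps$, the heads and the $\alpha_m$, with
\begin{equation}\label{eq:Q}
\Big(1-\frac{3\eps}2\Big)\sum_{m:\,w_m\ne0}\frac{\alpha_m\,w_mw_m^\top}{w_m^\top Qw_m}\succeq Q^{-1}.
\end{equation}
For any such $Q$, under Assumptions~\ref{as:data} and~\ref{as:dim} and for all small enough noise levels, FedOGA satisfies $\|\cE(\hat B)\|\le\|Q\|\|Q^{-1}\|e^{-\eps T/4}$ with probability at least $1-\delta$.
\end{enumerate}
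\end{theorem}

If $w_m\in K_{1-\eps}$, our upper bound for domain $m$ therefore vanishes with the noise, and $\tilde O(k)$ samples of its own suffice. If $w_m\notin K_{1+\eps}$, the error of every estimator stays above $(1-\eps)w_m^\top E^0_{1+\eps}w_m>0$, however small the noise. For heads in general position the transition is all or nothing: either every domain is learned, or only those that could have been learned alone.

\textbf{One Majority and Several Minorities.} Let $k=2$, $w_1=(1,0)$ and $\alpha_1\ge1$. Let the other heads be $w_m=(a_m,b_m)$ with $b_m\neq0$. Theorem~\ref{thm:core} and equation \eqref{eq:outside} below give the limiting errors
\[
w_m^\top E^0_1w_m=b_m^2\Big(1-\sum_{j\ge2}\alpha_j\Big)_+ .
\]
The minorities pool their samples perfectly, whatever their heads. Majority samples beyond the first $d$ are worth nothing to them.

\textbf{Balanced Domains.} Let the $L_m$ be equal, and draw $M\ge Ck/\eps^2$ heads independently from $N(0,\Sigma)$ with $\Sigma\succ0$. The vectors $\Sigma^{-1/2}w_m/\|\Sigma^{-1/2}w_m\|$ are uniform on the sphere. With probability at least $1-2e^{-k}$, their empirical second moment is at least $(1-\eps)I/k$ \cite[Theorem 4.6.1]{vershynin}. Then \eqref{eq:Q} holds with $Q=\Sigma^{-1}$ as soon as $\sum_mL_m\ge(1+4\eps)dk$. The condition number of $\Sigma$ enters only through its logarithm, in the number of rounds.

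\subsection{Fairness Across Domains}
Fix $k$, $M$, the heads and the noise levels. Let $d\to\infty$ with $L_m/d\to\alpha_m>0$, and draw $B$ with independent $N(0,1/d)$ entries. Call $(g_1,\dots,g_M)$ \emph{achievable at width $k'\le k$} if some estimator $\hat V$ of dimension $k'$ has explained variances $\|P_{\hat V}\theta_m\|^2\ge g_m-o(1)$ for all $m$, with probability tending to one.

\begin{corollary}[Exact fairness frontier]\label{cor:frontier}
A vector $(g_m)$ is achievable at width $k'$ if and only if some orthogonal projection $\Pi$ of rank $k'$ satisfies
\[
g_m\le\|\Pi(I-E)^{1/2}w_m\|^2\quad\text{for all }m.
\]
Every such vector is achieved by a subspace of the FedOGA encoder, chosen without knowing the heads.
\end{corollary}

For $k'=k$ we have $\Pi=I$, and one encoder is best for every domain. Conflicts between domains thus arise only from an encoder that is too narrow, and never from imbalance itself. Taking $k=M$ gives the frontier for domains that share no exact low-dimensional structure.

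\section{Conclusions}
One matrix equation gives the optimal encoder error of every domain in linear domain-mixed FL, and a federated method attains it without knowing the heads. The equation shows which small domains can rely on the others and when fairness forces a trade-off.

The limitations are as follows: i) covariates are isotropic Gaussian, and domain labels are known; ii) there are fewer than $d$ domains, up to logarithmic factors; iii) the constant is exact for the encoder, but not for the additional cost $\tilde O(\sigma_m^2k/L_m)$ of fitting a head. Domain-specific covariances and classification heads remain open.

\appendix
\section{Analysis of FedOGA and the Converse}

\subsection{Setup}\label{app:setup}
Throughout, $0<\eps\le1/10$, $0<\delta<1/2$ and $\eta=\eps/100$. The letter $C$ denotes absolute constants, taken large enough when they appear in a hypothesis. Set
\[
\Lambda=\log(2MT/\delta),\qquad L_0=C\eps^{-2}T(kT+\Lambda),\qquad \SNR=1+\sum_m\alpha_m\|w_m\|^2/\sigma_m^2 .
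\]
For a subspace $V$, let $\rho_m(V)^2=\sigma_m^2+w_m^\top\cE(V)w_m$.

\begin{assumption}[Gaussian data]\label{as:data}
The samples follow \eqref{eq:model}, and every $\sigma_m$ is positive.
\end{assumption}

\begin{assumption}[Dimensions]\label{as:dim}
$d\ge C\eps^{-3}T(M+kT+\Lambda)$ and $\sum_{m:\,L_m<L_0}L_m\le\eps d/2$.
\end{assumption}

To run FedOGA on noiseless labels, clients add Gaussian noise of arbitrarily small variance. We use three standard facts \cite{vershynin,laurent}.
\begin{enumerate}
\item[(G1)] With probability at least $1-2e^{-s^2/2}$, the singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+s$ of $\sqrt a$.
\item[(G2)] Let $B\in\R^{d\times k}$ be fixed and orthonormal, and let $G\in\R^{d\times p}$ have independent $N(0,1/d)$ entries. If $d\ge C(k+p+s)/\eta^2$, then $\|[B,G]^\top[B,G]-I\|\le\eta$ with probability at least $1-4e^{-s}$. This follows from (G1) applied to $G$ and $B^\top G$.
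\item[(G3)] A centered Gaussian vector $g\in\R^p$ with covariance at most $\tau I$ satisfies $|\|g\|^2-\E\|g\|^2|\le2\tau(\sqrt{ps}+s)$ with probability at least $1-2e^{-s}$.
\end{enumerate}

\subsection{Formal Statements}

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:upper}
Let $B^\top B=I$ and suppose Assumptions~\ref{as:data} and~\ref{as:dim} hold. Let $\bar E\succ0$ be any matrix with
\begin{equation}\label{eq:super}
\Psi(\bar E)\preceq(1-\eps)\bar E .
\end{equation}
Then, with probability at least $1-\delta$,
\[
\cE(\hat B)\preceq\max\{1,\ e^{-\eps T/4}\|\bar E^{-1}\|\}\,\bar E ,
\]
and every domain with $L_m\ge C(k+\Lambda)/\eps$ satisfies
\[
\|\hat\theta_m-\theta_m\|^2\le(1+\eps)\,w_m^\top\cE(\hat B)w_m+\frac{C\sigma_m^2(k+\Lambda)}{\eps L_m}.
\]
In particular, if $T\ge4\eps^{-1}\log\SNR$, then $\cE(\hat B)\preceq(1-\eps)^{-1}E_{1-\eps}$ with probability at least $1-\delta$.
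\end{theorem}

\begin{theorem}[Converse]\label{thm:lower}
Suppose Assumption~\ref{as:data} holds, with arbitrary sample sizes, and let $B$ have independent $N(0,1/d)$ entries. Let $\hat V$ be any estimator of a subspace of dimension at most $k'$. It may be randomized and may depend on the heads and noise levels. If
\[
d\ge C\eps^{-4}\big(k+k'+M\log(M/(\eps\delta))\big),
\]
then with probability at least $1-\delta$,
\[
\|B^\top B-I\|\le\eps\qquad\text{and}\qquad \cE(\hat V)\succeq(1-\eps)E_{1+\eps}.
\]
\end{theorem}

\paragraph{Other estimators:} By averaging, the converse also holds for some fixed $B$ with $\|B^\top B-I\|\le\eps$. It covers any estimator $\hat\theta$ of a single $\theta_m$, by taking $\hat V=\operatorname{span}(\hat\theta)$.

\paragraph{The two parameter classes match:} The encoder bound of Theorem~\ref{thm:upper} extends to all $B$ with $\|B^\top B-I\|\le\eps$, at the cost of a factor $1+\eps$. Indeed, let $R=(B^\top B)^{1/2}$, and write the model with encoder $BR^{-1}$ and heads $Rw_m$. Since $I\succeq R^2/(1+\eps)$, the matrix $(1+\eps)R^{-1}\bar ER^{-1}$ satisfies \eqref{eq:super} for the new heads. Its inverse has norm at most $\|\bar E^{-1}\|$.

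\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{Analysis of the matrix equation}
We often use the following form of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:cs}
\frac{ww^\top}{\sigma^2+w^\top Fw}\preceq F^{-1}\qquad(F\succ0,\ \sigma>0).
\end{equation}

\begin{lemma}\label{lem:fp}
\begin{enumerate}
\item[(a)] $\Psi_\gamma$ is monotone, and $\Psi_\gamma(cF)\prec c\Psi_\gamma(F)$ for $c>1$.
\item[(b)] $\Psi_\gamma$ has a unique fixed point $E_\gamma\succ0$. It is continuous in the parameters, nonincreasing in each $\gamma\alpha_m$, and nondecreasing in each $\sigma_m$.
\item[(c)] $\bar E=(1-\eps)^{-1}E_{1-\eps}$ satisfies \eqref{eq:super}, and $\|\bar E^{-1}\|\le\SNR$.
\item[(d)] Let $\Psi_{\rm a}$ be $\Psi$ with the sum restricted to active domains. Under Assumption~\ref{as:dim}, \eqref{eq:super} implies $\Psi_{\rm a}(\bar E)\preceq(1-\eps/2)\bar E$.
\end{enumerate}
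\end{lemma}

\begin{proof}
(a) Monotonicity is clear, and $\Psi_\gamma(cF)^{-1}\succeq c^{-1}\Psi_\gamma(F)^{-1}+(1-c^{-1})I$.

(b) The iterates of $\Psi_\gamma$ from $I$ decrease and stay above $\Psi_\gamma(0)\succ0$, so they converge to a fixed point. Let $E$ be any fixed point, and let $F\succ0$ satisfy $\Psi_\gamma(F)\preceq F$. Take the least $c$ with $E\preceq cF$. If $c>1$, then $E\preceq\Psi_\gamma(cF)\prec cF$, a contradiction. Hence $E\preceq F$, which gives uniqueness and both monotonicity claims. Continuity follows from uniqueness, because $\Psi_\gamma(0)\preceq E_\gamma\preceq I$.

(c) We have $\sigma_m^2+w_m^\top\bar Ew_m\le(\sigma_m^2+w_m^\top E_{1-\eps}w_m)/(1-\eps)$. Thus $\Psi(\bar E)\preceq\Psi_{1-\eps}(E_{1-\eps})=(1-\eps)\bar E$. Also $\bar E^{-1}\preceq\Psi(0)^{-1}$, whose norm is at most $\SNR$.

(d) By \eqref{eq:cs}, the inactive domains contribute at most $(\eps/2)\bar E^{-1}$ to $\Psi(\bar E)^{-1}$. It remains to note that $(1-\eps)^{-1}-\eps/2\ge(1-\eps/2)^{-1}$.
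\end{proof}

If no domain is active, (d) gives $\cE(\hat B)\preceq I\preceq\bar E$. We therefore assume that some domain is active. Until the last step of the proof, $m$ ranges over active domains.

\subsubsection{Analysis of the head updates}

\begin{lemma}\label{lem:ols}
Let $V$ be a fixed subspace of dimension $p$, and let $\rho=\rho_m(V)$. Let $\hat\theta$ be the least squares fit over $V$ on $\ell\ge C(p+\Lambda)$ samples of domain $m$, with mean squared residual $\hat\rho^2$. Let $\hat\Sigma$ be the empirical second moment of the covariates projected on $V$. Given these projected covariates, $\hat\theta-P_V\theta_m\sim N(0,\rho^2\hat\Sigma^{-1}/\ell)$ on $V$. With probability at least $1-\delta/(16MT)$,
\[
\hat\Sigma\succeq I/4,\qquad \|\hat\theta-P_V\theta_m\|^2\le C\rho^2(p+\Lambda)/\ell,\qquad \rho^2/2\le\hat\rho^2\le2\rho^2 .
\]
\end{lemma}

\begin{proof}
The variable $y-x^\top P_V\theta_m$ is $N(0,\rho^2)$ and independent of $P_Vx$. This is thus a Gaussian linear model on $V$, and $\ell\hat\rho^2/\rho^2\sim\chi^2_{\ell-p}$. Apply (G1) and (G3).
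\end{proof}

Each batch is independent of the subspace over which it is fitted. Also $\dim V_t\le kT$, and $\ell_m\ge\eta L_m/(8T)\ge C(kT+\Lambda)/\eta$. So the lemma applies to every fit of an active domain.

\subsubsection{Analysis of the orthogonalized gradients}
The next lemma shows that, although the main block is reused, each $z_m^t$ is a multiple of $\theta_m$ plus fresh noise, modulo the current encoder.

\begin{lemma}\label{lem:fresh}
On an enlarged probability space there are independent vectors $g_m^t\sim N(0,I_d)$ and random scalars $\beta_m^t$ such that, almost surely,
\[
z_m^t-g_m^t-\beta_m^t\theta_m\in V_{t-1}.
\]
With probability at least $1-\delta/4$, for all $m$ and all $t\le T$,
\begin{equation}\label{eq:beta}
\frac{(1-4\eta)L_m}{\rho_m(V_{t-1})^2}\le\sum_{s\le t}(\beta_m^s)^2\le\frac{2L_m}{\rho_m(V_{t-1})^2}.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $m$. Append the standardized noise of the main block to $X$ as a last column. This gives a standard Gaussian matrix $A\in\R^{N\times(d+1)}$ with
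\[
r^t=A\Delta^t,\qquad \Delta^t=(\theta-\hat\theta^t,\ \sigma)\in\R^{d+1}.
\]
Let $a^1,a^2,\dots$ be the Gram--Schmidt orthonormalization of $\Delta^1,\Delta^2,\dots$. Then $q^1,q^2,\dots$ is that of $Aa^1,Aa^2,\dots$. Linear independence is checked below, within the same induction. Let $\mathsf P_t$ and $\mathsf Q_t$ project onto the orthogonal complements of $a^1,\dots,a^t$ and of $q^1,\dots,q^t$.

\textbf{Conditioning.} Let $\mathcal F_t$ be generated by all the batches and by $Aa^s$ and $A^\top q^s$ for $s\le t$, over all domains. Then $V_t$ and $a^{t+1}$ are $\mathcal F_t$-measurable. We claim that, given $\mathcal F_t$, the matrices $\mathsf Q_tA\mathsf P_t$ are independent across domains and standard Gaussian on the ranges of $\mathsf Q_t$ and $\mathsf P_t$.

Assume this for $t-1$ and condition on $\mathcal F_{t-1}$. The vector $\mathsf Q_{t-1}Aa^t$ is independent of $\mathsf Q_{t-1}A\mathsf P_t$. It equals $\chi_tq^t$, where $\chi_t^2\sim\chi^2_{N-t+1}$. Given this vector, $\mathsf Q_{t-1}A\mathsf P_t$ splits into the independent standard Gaussian parts $(q^t)^\top A\mathsf P_t$ and $\mathsf Q_tA\mathsf P_t$. The remaining component of $Aa^t$ is determined by the vectors $A^\top q^s$ with $s<t$. Finally, $q^t\perp Aa^s$ for $s<t$, so
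\begin{equation}\label{eq:bartlett}
A^\top q^t=\chi_ta^t+\mathsf P_tA^\top q^t .
\end{equation}
This proves the claim for $t$. It also shows that $\mathsf P_tA^\top q^t$ is conditionally standard Gaussian on the range of $\mathsf P_t$.

\textbf{Linear independence.} We have $\Delta^1\neq0$. By \eqref{eq:bartlett}, $z^t$ has a Gaussian component of rank at least $d-t>\dim V_{t-1}$. Hence $V_t\ne V_{t-1}$ almost surely. The fit $\hat\theta^{t+1}$ has a density on $V_t$, so almost surely it lies outside $V_{t-1}$. If $\Delta^{t+1}=\sum_{s\le t}c_s\Delta^s$, the last coordinate forces $\sum_sc_s=1$. Then $\hat\theta^{t+1}=\sum_sc_s\hat\theta^s\in V_{t-1}$, a contradiction.

\textbf{The decomposition.} Draw new independent standard normals $\omega_{st}$ for $s\le t$, and set
\[
\tilde g^t=\mathsf P_tA^\top q^t+\sum_{s\le t}\omega_{st}a^s .
\]
Given the past, these vectors are standard Gaussian in $\R^{d+1}$ and independent across domains. So they are all independent. Let $g^t$ consist of the first $d$ coordinates of $\tilde g^t$. By \eqref{eq:bartlett},
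\[
A^\top q^t=\tilde g^t+\sum_{s\le t}\Gamma_{st}a^s ,
\]
where $\Gamma=\operatorname{diag}(\chi_t)-(\omega_{st})_{s\le t}$ is upper triangular. Every vector in the span of $\Delta^1,\dots,\Delta^t$ has the form $c(\theta,\sigma)+(v,0)$ with $v\in V_{t-1}$. The first assertion follows, with
\[
\beta^t=\sum_{s\le t}\Gamma_{st}\varphi_s,\qquad \varphi_s=a^s_{d+1}/\sigma .
\]

\textbf{The size of $\beta$.} With probability at least $1-\delta/8$, every domain has
\[
\|\Gamma-\sqrt NI\|\le C(T+\sqrt\Lambda)\le\eta\sqrt N .
\]
Here we used (G1) for the $\chi_t$, (G3) for the Frobenius norm of $(\omega_{st})$, and $L\ge L_0$. The same bound holds for each leading block of $\Gamma$. Therefore $\sum_{s\le t}(\beta^s)^2$ lies between $(1-\eta)^2N$ and $(1+\eta)^2N$ times
\[
\sum_{s\le t}\varphi_s^2=\max\big\{\|a\|^{-2}:\ a\in\operatorname{span}(\Delta^1,\dots,\Delta^t),\ a_{d+1}=\sigma\big\}.
\]
Each such $a$ equals $(\theta-v,\sigma)$ with $v\in V_{t-1}$, so $\|a\|\ge\rho(V_{t-1})$. On the events of Lemma~\ref{lem:ols}, the choice $a=\Delta^t$ has $\|a\|^2\le(1+\eta)\rho(V_{t-1})^2$. Since $(1-\eta)L\le N\le L$ and $(1-\eta)^3/(1+\eta)\ge1-4\eta$, we obtain \eqref{eq:beta}.
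\end{proof}

\subsubsection{Analysis of the encoder update}
The following lemma is deterministic. It places no bound on the signal matrix $H$, which is why no condition number appears in our results.

\begin{lemma}\label{lem:geo}
Let $Y=BH+G$, where $B^\top B=I$ and $F=[B,G]$ satisfies $\|F^\top F-I\|\le\eta$. Define the seminorm
\[
\nu(u)=\|(I+HH^\top)^{1/2}B^\top u\| .
\]
\begin{enumerate}
\item[(a)] Every unit vector $u\in\col(Y)$ satisfies $\|B^\top u\|^2\le2\|H^\top B^\top u\|+2\eta$.
\item[(b)] If $V\subseteq\col(Y)$ and $\|P_V^\perp Y\|^2\le1+\eta$, then $\nu(u)^2\le(1+10\eta)\|u\|^2$ for all $u\perp V$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a vector $u$, write $b=B^\top u$, $c=G^\top u$ and $p=\|H^\top b\|$. Then $\nu(u)^2=\|b\|^2+p^2$.

Let $u=Ys$ be a unit vector. Since $u=F(Hs,s)$, we have $\|(Hs,s)\|\le2$. Since $(b,c)=F^\top F(Hs,s)$, it follows that
\[
\|b-Hs\|\le2\eta,\qquad \|c-s\|\le2\eta .
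\]
As $\|b\|\le1$, we get $\|b\|^2\le b^\top Hs+2\eta\le2p+2\eta$, which is (a).

The same estimates give $b^\top Hc\ge\|b\|^2-2\eta-2\eta p$. Also $\|b\|^2+\|c\|^2\ge1-\eta$, because $u\in\col(F)$. Using $4p\le2p^2+2$, we obtain
\[
\|Y^\top u\|^2=p^2+2b^\top Hc+\|c\|^2\ge(1-2\eta)p^2+\|b\|^2+1-7\eta .
\]
If moreover $u\perp V$, the left side is at most $1+\eta$. Hence $\nu(u)^2\le8\eta/(1-2\eta)\le9\eta$.

Next let $u\perp\col(Y)$. Then $H^\top b=-c$, so $\nu(u)^2=\|F^\top u\|^2\le(1+\eta)\|u\|^2$.

Finally, any $u\perp V$ splits as $u_1+u_2$, with $u_1\perp\col(Y)$, $u_2\in\col(Y)$ and $u_2\perp V$. By the two cases and Cauchy--Schwarz,
\[
\nu(u)\le\sqrt{1+\eta}\,\|u_1\|+\sqrt{9\eta}\,\|u_2\|\le\sqrt{1+10\eta}\,\|u\| .\qedhere
\]
\end{proof}

A bound $\nu(u)^2\le c\|u\|^2$ for all $u\perp V$ is equivalent to $\cE(V)\preceq c(I+HH^\top)^{-1}$. We will also use Weyl's inequality in this form: if $Z$ is the sum of $G$ and a matrix of rank at most $k$, then $\|P^\perp_{\topk(Z)}Z\|\le\|G\|$.

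\subsubsection{Combining the arguments: convergence of FedOGA}
Let $G_t$ and $H_t$ have the columns $g_m^s/\sqrt d$ and $\beta_m^sw_m/\sqrt d$ for $s\le t$. Set $Y_t=BH_t+G_t$. We work on the events of Lemmas~\ref{lem:ols} and~\ref{lem:fresh}, the event (G2) for $[B,G_T]$, and the event \eqref{eq:Xi} below. Together they have probability at least $1-\delta$.

\textbf{One round.} Lemma~\ref{lem:fresh} gives $P_{V_{t-1}}^\perp Z_t=\sqrt d\,P_{V_{t-1}}^\perp Y_t$. If $V_{t-1}\subseteq\col(Y_{t-1})$, the columns of this matrix lie in $\col(Y_t)$. By induction, $V_t\subseteq\col(Y_t)$ for all $t$. Weyl's inequality gives $\|P_{V_t}^\perp Y_t\|^2\le\|G_t\|^2\le1+\eta$. Lemma~\ref{lem:geo}(b) and \eqref{eq:beta} now yield
\begin{equation}\label{eq:round}
\cE(V_t)\preceq(1+10\eta)(I+H_tH_t^\top)^{-1}\preceq\frac{1+10\eta}{1-4\eta}\,\Psi_{\rm a}(\cE(V_{t-1})).
\end{equation}

\textbf{Compression.} Write $V=V_T$, $H=H_T$ and $\rho_m=\rho_m(V)$. The matrix in the compression step equals $P_VB\tilde H+\Xi$. Here $\tilde H$ has columns $\sqrt{\ell_m}\,w_m/\hat\rho_m$, and $\Xi$ has columns $\sqrt{\ell_m}(\tilde\theta_m-P_V\theta_m)/\hat\rho_m$.

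Condition on $V$ and the projected covariates, and use Lemma~\ref{lem:ols}. With $\rho_m$ in place of $\hat\rho_m$, the columns of $\Xi$ are independent centered Gaussians in $V$ with covariance at most $4I$. A union bound over $1/4$-nets of the unit spheres of $V$ and $\R^M$, together with $\hat\rho_m^2\ge\rho_m^2/2$, gives
\begin{equation}\label{eq:Xi}
\|\Xi\|^2\le C(kT+M+\Lambda)
\end{equation}
outside an additional event of probability $\delta/8$.

Let $U\subseteq V$ be the $\topk$ subspace of $P_VB\tilde H+\Xi$. Weyl's inequality gives $\|P_U^\perp P_VB\tilde H\|\le2\|\Xi\|$. By \eqref{eq:beta} and $\rho_m\le\rho_m(V_{T-1})$,
\[
HH^\top\preceq\frac2d\sum_m\frac{L_mw_mw_m^\top}{\rho_m^2}\preceq\frac{32T}{\eta d}\,\tilde H\tilde H^\top .
\]
Thus every unit vector $u\in V$ with $u\perp U$ satisfies
\[
\|H^\top B^\top u\|^2\le\frac{CT(kT+M+\Lambda)}{\eta d}\le\eta^2,
\]
by Assumption~\ref{as:dim}. Lemma~\ref{lem:geo}(a) then gives $\nu(u)^2\le5\eta$. For a general $u\perp U$, apply this to $P_Vu$ and apply Lemma~\ref{lem:geo}(b) to $P_V^\perp u$. We get $\nu(u)^2\le(1+15\eta)\|u\|^2$. Hence
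\begin{equation}\label{eq:last}
\cE(\hat B)\preceq\cE(U)\preceq\frac{1+15\eta}{1-4\eta}\,\Psi_{\rm a}(\cE(V_{T-1})).
\end{equation}

\textbf{Induction.} The factors in \eqref{eq:round} and \eqref{eq:last} are at most $1+\eps/4$. Let $c_t=\max\{1,e^{-\eps t/4}\|\bar E^{-1}\|\}$, so that $\cE(V_0)=I\preceq c_0\bar E$. If $\cE(V_{t-1})\preceq c_{t-1}\bar E$, then Lemma~\ref{lem:fp}(a) and (d) give
\[
(1+\eps/4)\,\Psi_{\rm a}(\cE(V_{t-1}))\preceq(1+\eps/4)(1-\eps/2)\,c_{t-1}\bar E\preceq c_t\bar E .
\]
Using \eqref{eq:round} for $t<T$ and then \eqref{eq:last}, we conclude that $\cE(\hat B)\preceq c_T\bar E$. The bound on $\hat\theta_m$, for active and inactive domains alike, is Lemma~\ref{lem:ols} applied to the last batch. The final assertion follows from Lemma~\ref{lem:fp}(c). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
In this subsection $E=E_{1+\eps}$, $e_m=w_m^\top Ew_m$, and $X_m\in\R^{L_m\times d}$ is the whole design of domain $m$.

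\subsubsection{The posterior distribution}
Give the estimator the extra observation $B+(\eta d)^{-1/2}G'E^{1/2}$, where $G'\in\R^{d\times k}$ is an independent standard Gaussian matrix. Condition on all observations and on the estimator's own randomness. Then $B=\bar B+D$, where $\bar B$ is the posterior mean and $D$ is a centered Gaussian matrix with density proportional to $e^{-J/2}$, for
\[
J(S)=d\tr\big(S(I+\eta E^{-1})S^\top\big)+\sum_m\sigma_m^{-2}\|X_mSw_m\|^2 .
\]
In particular, the entries of $DE^{-1/2}$ have joint covariance at most $I/(\eta d)$. For $z\in\R^d$ and $w\in\R^k$, the conditional variance of $z^\top Dw$ is
\begin{equation}\label{eq:var}
\max_S\{2z^\top Sw-J(S)\}=\min_u\max_S\Big\{\psi_0(w,u,S)+2\sum_mu_m^\top X_mSw_m\Big\},
\end{equation}
where $u=(u_m)$ with $u_m\in\R^{L_m}$, and
\[
\psi_0(w,u,S)=2z^\top Sw-d\tr\big(S(I+\eta E^{-1})S^\top\big)+\sum_m\sigma_m^2\|u_m\|^2 .
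\]
The minimum and maximum can be exchanged because the objective is strongly convex in $u$ and strongly concave in $S$.

\subsubsection{Bounding the posterior variance}
We use Gordon's inequality~\cite{gordon} in the following form. Let $\mathcal G_{ij}$ and $\mathcal H_{ij}$ be finite centered Gaussian arrays with $\E\mathcal G_{ij}\mathcal G_{i'j'}\le\E\mathcal H_{ij}\mathcal H_{i'j'}$, with equality whenever $i=i'$. Then, for all constants $\psi_{ij}$,
\[
\Pr\big[\min_i\max_j(\mathcal H_{ij}+\psi_{ij})\ge0\big]\ge\Pr\big[\min_i\max_j(\mathcal G_{ij}+\psi_{ij})\ge0\big].
\]
By discretization, the same holds for continuous processes on compact index sets.

\begin{lemma}\label{lem:gordon}
Let $\lambda=(1-\eta)/(1+2\eta)$, and fix a unit vector $z$. With probability at least $1-\eta\delta/4$ over the designs, the variance \eqref{eq:var} is at least $\lambda w^\top Ew/d$ for all $w$.
\end{lemma}

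\begin{proof}
Let $s^2=2\log(16M/(\eta\delta))$. Take independent standard Gaussian $\omega_m\in\R$, $g_m\in\R^d$ and $h_m\in\R^{L_m}$. With indices $i=(w,u)$, $\|w\|=1$, and $j=S$, define
\begin{align*}
\mathcal H&=2\sum_m\big(u_m^\top X_mSw_m+\omega_m\|u_m\|\|Sw_m\|\big),\\
\mathcal G&=2\sum_m\big(\|u_m\|\,g_m^\top Sw_m+\|Sw_m\|\,h_m^\top u_m\big),\\
\psi&=\psi_0-2s\sum_m\|u_m\|\|Sw_m\|-\lambda w^\top Ew/d .
\end{align*}
The covariance of $\mathcal H$ exceeds that of $\mathcal G$ by
\[
4\sum_m\big(\|u_m\|\|u_m'\|-\langle u_m,u_m'\rangle\big)\big(\|Sw_m\|\|S'w_m\|-\langle Sw_m,S'w_m\rangle\big).
\]
This is nonnegative and vanishes when $u=u'$, as Gordon's inequality requires.

Consider the event that $\|h_m\|\le\sqrt{L_m}+s$ for all $m$, and that $F=[z,g_1/\sqrt d,\dots,g_M/\sqrt d]$ satisfies $\|F^\top F-I\|\le\eta$. By Gaussian concentration and (G2), it has probability at least $1-\eta\delta/8$. We show that on this event $\max_S(\mathcal G+\psi)\ge0$ for every $(w,u)$.

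Put $\kappa_m=\sigma_m^2+\lambda e_m$, so that $\kappa_m\ge\lambda(\sigma_m^2+e_m)$. Then
\[
2(\sqrt{L_m}+2s)\|u_m\|\|Sw_m\|\le\kappa_m\|u_m\|^2+\frac{(1+\eta)L_m+8s^2/\eta}{\kappa_m}\|Sw_m\|^2 .
\]
We have $(1+\eta)/\lambda\le1+\eps$, and the hypothesis on $d$ gives $8Ms^2/(\lambda\eta d)\le\eta$. The fixed-point equation for $E$ and \eqref{eq:cs} therefore imply
\[
I+\eta E^{-1}+\sum_m\frac{(1+\eta)L_m+8s^2/\eta}{d\,\kappa_m}\,w_mw_m^\top\preceq(1+2\eta)E^{-1}.
\]
With $W=zw^\top+\sum_m\|u_m\|g_mw_m^\top$, it follows that
\[
\mathcal G+\psi\ge2\tr(S^\top W)-(1+2\eta)d\tr(SE^{-1}S^\top)-\lambda\Big(\frac{w^\top Ew}d+\sum_me_m\|u_m\|^2\Big).
\]
At $S=WE/((1+2\eta)d)$, the first two terms add up to $\|WE^{1/2}\|_{\rm F}^2/((1+2\eta)d)$. Since $F^\top F\succeq(1-\eta)I$,
\[
\|WE^{1/2}\|_{\rm F}^2\ge(1-\eta)\Big(w^\top Ew+d\sum_me_m\|u_m\|^2\Big).
\]
By the choice of $\lambda$, we get $\mathcal G+\psi\ge0$ at this $S$.

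Restrict $u$ to a ball. On our event the chosen $S$ lies in a deterministic ball, so Gordon's inequality applies on compact sets. Removing the restriction on $S$ only increases the maximum. Letting the ball for $u$ grow gives a decreasing family of events. Hence $\inf_{w,u}\max_S(\mathcal H+\psi)\ge0$ with probability at least $1-\eta\delta/8$. With probability at least $1-\eta\delta/16$, all $\omega_m$ are at most $s$. In that case $\mathcal H+\psi$ is at most the objective in \eqref{eq:var} minus $\lambda w^\top Ew/d$, and the lemma follows.
\end{proof}

\subsubsection{From the posterior variance to the error matrix}
Apply Lemma~\ref{lem:gordon} to the $d$ coordinate vectors $z$. By Markov's inequality, with probability at least $1-\delta/4$ its conclusion holds for at least $(1-\eta)d$ of them. Summing over these, the conditional expectation satisfies
\[
\E[D^\top D]\succeq(1-\eta)\lambda E\succeq(1-4\eta)E .
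\]
The subspace $V=\hat V+\col(\bar B)$ is fixed under our conditioning and has dimension at most $k+k'$. Moreover,
\[
\cE(\hat V)\succeq B^\top P_V^\perp B=E^{1/2}\tilde D^\top\tilde DE^{1/2},\qquad \tilde D=P_V^\perp DE^{-1/2}.
\]
For a unit vector $v$, the vector $DE^{-1/2}v$ is centered Gaussian with covariance at most $I/(\eta d)$. Hence
\[
\E\|\tilde Dv\|^2\ge1-4\eta-\frac{k+k'}{\eta d}\ge1-5\eta .
\]
Apply (G3) to $\tilde Dv$ on a $1/4$-net of the unit sphere of $\R^k$ with at most $9^k$ points, taking $s=3k+\log(8/\delta)$. With probability at least $1-\delta/4$,
\[
\|\tilde D^\top\tilde D-\E\tilde D^\top\tilde D\|\le\frac{4(\sqrt{ds}+s)}{\eta d}\le\eta .
\]
Thus $\cE(\hat V)\succeq(1-6\eta)E\succeq(1-\eps)E$. Finally, (G1) gives $\|B^\top B-I\|\le\eps$ with probability at least $1-\delta/4$. \qed

\section{Proofs for Section~\ref{sec:cons}}

\subsection{Proof of Theorem~\ref{thm:core}}
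\textbf{The kernel is the core.} Absorb $\gamma$ into the $\alpha_m$, discard empty domains, and write $f=f_\gamma$. By Lemma~\ref{lem:fp}(b), $E$ decreases to a limit $E^0$ as the noise levels decrease to zero. Let $K=\ker E^0$, $e_m=w_m^\top Ew_m$ and $c_m=\alpha_m/(\sigma_m^2+e_m)$. Then $c_m\to\infty$ if $w_m\in K$, and $c_m$ has a finite limit otherwise. Split
\[
E^{-1}=A_1+A_2,\qquad A_1=\sum_{w_m\in K}c_mw_mw_m^\top,\qquad A_2=I+\sum_{w_m\notin K}c_mw_mw_m^\top .
\]
Let $K'\subseteq K$ be the span of the heads in $K$. The matrix $A_1$ is supported on $K'$, and its smallest eigenvalue there tends to infinity. The matrix $A_2\succeq I$ converges. By block inversion, $E^0$ vanishes on $K'$, and on $K'^\perp$ it is the inverse of the compression of $\lim A_2$. Hence $K'=K$, and on $K^\perp$,
\begin{equation}\label{eq:outside}
I=E^0+\sum_{w_m\notin K}\alpha_mv_mv_m^\top,\qquad v_m=\frac{(E^0)^{1/2}w_m}{\|(E^0)^{1/2}w_m\|}.
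\end{equation}

Let $U\supsetneq K$. Take the trace of \eqref{eq:outside} against the projection onto $(E^0)^{1/2}U$, which has dimension $\dim U-\dim K$. Since $E^0\succ0$ on $K^\perp$,
\[
\dim U-\dim K>\sum_{w_m\in U\setminus K}\alpha_m,\qquad\text{that is,}\quad f(U)<f(K).
\]

Now let $U\subseteq K$, and regard $A_1$ as an operator on $K$. The compression of $E^{-1}$ to $K$ is at most $(1+o(1))A_1$. So for $w_m\in K$ we have $w_m^\top A_1^{-1}w_m\le(1+o(1))e_m$. The vectors $u_m=\sqrt{c_m}A_1^{-1/2}w_m$ thus satisfy $\|u_m\|^2\le(1+o(1))\alpha_m$, and $\sum_{w_m\in K}u_mu_m^\top$ is the identity on $K$. Take the trace against the projection onto the orthogonal complement of $A_1^{-1/2}U$ in $K$, and pass to the limit:
\[
\dim K-\dim U\le\sum_{w_m\in K\setminus U}\alpha_m,\qquad\text{that is,}\quad f(U)\le f(K).
\]

For an arbitrary subspace $U$, the definition of $f$ gives $f(U)+f(K)\le f(U+K)+f(U\cap K)$. By the two cases above, $f(U)\le f(U+K)\le f(K)$, and the last inequality is strict unless $U\subseteq K$. So $K$ is the largest maximizer.

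\textbf{Part (i).} Let $s=\sum_m(\gamma L_m-d)_+$. A proper subspace $U$ contains at most $\dim U$ heads, so
\[
f(U)\le\sum_{w_m\in U}(\gamma L_m-d)\le s,\qquad\text{while}\qquad f(\R^k)=s+\sum_m\min\{\gamma L_m,d\}-dk .
\]
If $\sum_m\min\{\gamma L_m,d\}\ge dk$, then $\R^k$ is a maximizer. Otherwise fewer than $k$ domains have $\gamma L_m\ge d$, and the span of their heads attains the value $s$. Any subspace that attains $s$ is then proper and contains no head with $\gamma L_m<d$.

\textbf{Part (ii).} Since $E^0_{1-2\eps}=0$, we can take $Q=E_{1-2\eps}$ at a noise level small enough that $\|Q\|\le\eps/2$. Then
\[
(1-\eps/2)Q^{-1}\preceq Q^{-1}-I\preceq(1-2\eps)\sum_{w_m\ne0}\frac{\alpha_mw_mw_m^\top}{w_m^\top Qw_m},
\]
which implies \eqref{eq:Q}. Given any $Q$ satisfying \eqref{eq:Q}, set $\bar E=e^{-\eps T/4}\|Q^{-1}\|\,Q$. Suppose $\sigma_m^2\le(\eps/2)w_m^\top\bar Ew_m$ for all nonzero heads. Then
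\[
\Psi(\bar E)\preceq(1+\eps/2)(1-3\eps/2)\bar E\preceq(1-\eps)\bar E .
\]
Theorem~\ref{thm:upper} gives $\cE(\hat B)\preceq\bar E$, as claimed. \qed

\subsection{Proof of Corollary~\ref{cor:frontier}}
Take $\eps=1/\log d$, $\delta=1/d$ and $T=\lceil\log^2d\rceil$. The hypotheses of Theorems~\ref{thm:upper} and~\ref{thm:lower} hold for large $d$, and $E_{1\pm\eps}\to E$ by Lemma~\ref{lem:fp}(b). Write $R=(I-E)^{1/2}$.

\textbf{Necessity.} By Theorem~\ref{thm:lower}, with probability tending to one,
\[
B^\top P_{\hat V}B=B^\top B-\cE(\hat V)\preceq R^2+o(1)I .
\]
This matrix has rank at most $k'$. If $(g_m)$ is achievable, a limit point of such matrices gives $0\preceq A\preceq R^2$, of rank at most $k'$, with $w_m^\top Aw_m\ge g_m$ for all $m$. Write $A=RSR$, where $0\preceq S\preceq I$ has rank at most $k'$. Then $S\preceq\Pi$ for some projection $\Pi$ of rank $k'$, and $g_m\le\|\Pi Rw_m\|^2$.

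\textbf{Sufficiency.} Let $A=\hat B^\top B$. By Theorem~\ref{thm:upper} and its extension to nearly orthonormal encoders, $A^\top A\succeq R^2-o(1)I$ with probability tending to one. Any limit point $A$ satisfies $A^\top A\succeq R^2$, so $R=SA$ for some $S$ with $\|S\|\le1$. The matrix $S^\top\Pi S$ is at most a projection $\Pi'$ of rank $k'$. Hence $\|\Pi'Aw_m\|^2\ge\|\Pi Rw_m\|^2\ge g_m$ for all $m$. By compactness,
\[
\max_{\Pi'}\min_m\big(\|\Pi'Aw_m\|^2-g_m\big)\ge-o(1).
\]
Lemma~\ref{lem:ols} gives $\hat B^\top\hat\theta_m=Aw_m+o(1)$. The server can therefore solve this problem of fixed size with $\hat B^\top\hat\theta_m$ in place of $Aw_m$, and output $\hat V=\col(\hat B\Pi')$. \qed

\end{document}
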